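# EXACT DOUBLE THRESHOLDING RULES FOR SYMMETRIC STABLE NOISE DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Leporini and Pesquet related wavelet thresholding to MAP estimation with an exponential power prior of exponent $\beta\le1$. For Cauchy noise, they stated that the estimate vanishes for both small and large observations, and they determined the exact rule for $\beta=1$. In this paper, we determine the exact form of the rule for every symmetric $\alpha$-stable noise with $0<\alpha<2$ and every $\beta\in(0,1]$, and also for blocks of coefficients in isotropic stable noise. Either the estimate is identically zero, or it is nonzero precisely between two thresholds. The result follows from a criterion on the score of the noise and from a monotonicity property of stable densities. An example shows that noise densities arbitrarily close in $L^1$ to the Cauchy density can produce arbitrarily many thresholds.

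## 1 Introduction

Thresholding of wavelet coefficients is a standard method for removing noise from signals and images [5]. After a wavelet decomposition, the additive noise model reads

$$W_y(k)=W_x(k)+W_n(k),\qquad k\in\{1,\ldots,K\},$$

where $W_y$, $W_x$ and $W_n$ are the coefficients of the observation, the signal and the noise. Once distributions are assigned to $W_x(k)$ and $W_n(k)$, Maximum *A Posteriori* (MAP) estimation selects both the form of the rule and its thresholds.

Leporini and Pesquet [11] studied priors proportional to $\exp(-\lambda|\cdot|^\beta)$. For $\beta\le1$, they obtained a single threshold under Gaussian noise and, more generally, under exponential power noise of exponent larger than $\beta$. For Cauchy noise, their Proposition 5 states the implication

$$\widehat W_x(k)\ne0\ \Longrightarrow\ \chi_1<|W_y(k)|<\chi_2,$$

and their Proposition 6 gives the exact rule when $\beta=1$. This approach was developed in [2], to our knowledge for the same two noise families. The Gaussian case is now well understood [1, 12, 14], and [13] explains why nonsmooth penalties produce zeros under general smooth data terms.

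Stable laws are natural heavy-tailed models here, because the wavelet coefficients of a symmetric stable process are again symmetric stable. However, both terms of the MAP criterion are then nonconvex when $\beta<1$, and the noise density has in general no closed form. We prove that the implication above becomes an **equivalence for all symmetric $\alpha$-stable noises with $0<\alpha<2$ and all $\beta\in(0,1]$**, provided $\lambda$ is below a critical value. At and above this value, the estimate is identically zero.

The main step concerns the score $\psi=-f'/f$ of the stable density. We show that $r^{-s}\psi(r)$ takes each value at most twice on $(0,\infty)$, for every $s\in(-1,1)$. The closest results we know concern two particular exponents. In dimension one, unimodality for $s=0$ can be deduced from Kwaśnicki's factorization of stable densities [10], and this would suffice for $\beta=1$. For $s=-1$, Simon [15] showed that $r\psi(r)$ is monotone exactly when $\alpha\le1$ or $\alpha=2$. Our proof for $\beta<1$ uses the whole range $s\in(-1,1)$.

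## 2 Connections between MAP estimation and double thresholding rules

As in [11], each $W_x(k)$ is estimated from $W_y(k)$ alone, and signal and noise are independent. We allow $W_x(k)$ to be a block in $\mathbb R^d$; the setting of [11] is $d=1$. The prior density is proportional to $\exp(-\lambda|\cdot|^\beta)$, where $|\cdot|$ is the Euclidean norm, $\lambda>0$ and $0<\beta\le1$. The noise density is $f(|\cdot|)$, with $f$ positive, continuous and strictly decreasing. Put $\rho=\log(f(0)/f)$ and $y=|W_y(k)|$.

By the triangle inequality, for $y>0$ every MAP estimate has the form $wW_y(k)/y$, where $w$ minimizes

$$\mathcal F(w)=\rho(y-w)+\lambda w^\beta,\qquad 0\le w\le y.$$

We write $\widehat w(y)$ for a minimizer, and take $\widehat w(y)=0$ whenever $0$ is a minimizer. Then

$$\widehat w(y)\neq0\iff G(y)>\lambda,\qquad\text{where}\quad G(y)=\sup_{0\le u<y}\frac{\rho(y)-\rho(u)}{(y-u)^\beta}.\tag{1}$$

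If $\rho(r)$ is proportional to $r^{\beta_2}$ with $\beta_2>\beta$, then $G(y)$ is proportional to $y^{\beta_2-\beta}$, and (1) gives the single thresholds of [11]. For heavy-tailed noise, the problem is to find the shape of $G$.

We introduce the score $\psi=\rho'$, its elasticity $\varepsilon(r)=r\psi'(r)/\psi(r)$, and two assumptions.

**(A)** $\rho$ is $C^3$ on $[0,\infty)$, $\psi(0)=0$, $\psi'(0)=1/\sigma^2>0$, $\psi>0$ on $(0,\infty)$, and $r\psi(r)\to\kappa\in(0,\infty)$ as $r\to\infty$.

**(B)** $\varepsilon'(r)<0$ at every $r>0$ where $\varepsilon(r)>-1$.

**Proposition 1** *Assume (A) and (B), and let $\beta\in(0,1]$. Then $\lambda_*=\max G$ exists and is positive. If $\lambda\ge\lambda_*$, the MAP estimate is identically zero. If $\lambda<\lambda_*$, there are thresholds $0<\chi_1<\chi_2<\infty$, with $G(\chi_1)=G(\chi_2)=\lambda$, such that*

$$\widehat W_x(k)\ne0\quad\textit{iff}\quad\chi_1<|W_y(k)|<\chi_2 .$$

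*For $\chi_1<y<\chi_2$, the minimizer is unique and $\widehat w(y)=y-u$, where $u$ is the smallest positive root of*

$$\psi(u)(y-u)^{1-\beta}=\lambda\beta.\tag{2}$$

*If $\beta=1$, then $\widehat w(y)=y-\chi_1$ on this interval. If $\beta<1$, then $\widehat w'(y)>1$ on this interval and $\widehat w$ jumps at both thresholds.*

*Proof.* By (A), $\varepsilon(0+)=1$. If $\varepsilon(r)>-1$, then $\varepsilon$ decreases on the largest interval $(r',r]$ on which it exceeds $-1$, and continuity forces $r'=0$. Thus

$$\varepsilon(r)>-1\ \Longrightarrow\ \varepsilon\text{ is strictly decreasing on }(0,r].\tag{3}$$

In particular, $\varepsilon<1$. Since $\psi(\infty)=0$, there is $r_0$ such that $\psi'>0$ on $(0,r_0)$ and $\psi'<0$ on $(r_0,\infty)$.

We also note that

$$G(y)\sim\frac{C_\beta}{\sigma^2}\,y^{2-\beta}\quad(y\to0),\qquad G(y)\sim\frac{\kappa\log y}{y^\beta}\quad(y\to\infty),\tag{4}$$

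where $C_\beta=\sup_{0<t\le1}t^{1-\beta}(1-t/2)$. The first relation follows from $\psi(r)\sim r/\sigma^2$. For the second, the choice $u=0$ gives the lower bound. For fixed $\eta\in(0,1)$, the quotient in (1) is at most $\rho(y)/((1-\eta)y)^\beta$ when $u\le\eta y$. It is $O(y^{-\beta})$ uniformly in $u\ge\eta y$, because $r\psi(r)$ is bounded. Letting $\eta\to0$ gives the upper bound.

*Step 1: the case $\beta=1$.* Here $\lambda_*=\psi(r_0)$, and we minimize $\rho(u)-\lambda u$ over $u=y-w\in[0,y]$. For $\lambda<\lambda_*$, the equation $\psi=\lambda$ has two roots $\chi_1<\chi'$. The function $\rho(u)-\lambda u$ decreases on $[0,\chi_1]$, increases on $[\chi_1,\chi']$, and then decreases to $-\infty$. It returns to its value at $\chi_1$ at a unique point $\chi_2>\chi'$. This proves the assertions for $\beta=1$. From now on, $\beta<1$.

*Step 2: the nonzero minimizer.* Fix $y$ and let $p(u)=\psi(u)(y-u)^{1-\beta}$. Then $p(0)=p(y)=0$ and

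$$\mathcal F'(w)=w^{\beta-1}\big(\lambda\beta-p(y-w)\big),\qquad \frac{up'(u)}{p(u)}=\varepsilon(u)-\frac{(1-\beta)u}{y-u}.$$

By (3), $p'$ has exactly one zero in $(0,y)$, where it passes from positive to negative values. Hence either $\mathcal F$ is strictly increasing, or $\mathcal F'$ has the successive signs $+,-,+$. The only possible nonzero minimizer is therefore $w=y-u$, with $u$ the smallest root of (2). At this root $p'(u)>0$, that is,

$$N:=w\psi'(u)-(1-\beta)\psi(u)>0.\tag{5}$$

On any open interval where $\widehat w\ne0$, the implicit function theorem gives $\widehat w'=w\psi'(u)/N>1$. Moreover, (2) gives $w^{1-\beta}\ge\lambda\beta/\psi(r_0)$, so $\widehat w$ jumps at every threshold.

*Step 3: derivatives of $G$.* The quotient in (1) extends continuously by $0$ to $u=y$, so its supremum is attained. Every maximizer gives a nonzero minimizer of $\mathcal F$ for $\lambda=G(y)$. By Step 2, the maximizer $u=u(y)$ is unique, hence continuous in $y$. With $w=y-u$, it satisfies (5) and

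$$w\psi(u)-\beta\big(\rho(y)-\rho(u)\big)=0.\tag{6}$$

The derivative of the left side with respect to $u$ is $N>0$. Thus $u(y)$ is $C^2$, and

$$G'(y)=w^{-\beta}\big(\psi(y)-\psi(u)\big).$$

Consider a critical point $y$ of $G$, and write $c=\psi(y)=\psi(u)$. Then $u<r_0<y$. Set

$$s=\varepsilon(u)\in(0,1),\quad t=-\varepsilon(y)>0,\quad D=\frac us+\frac yt,\quad S=\int_u^y\Big(\frac{\psi(r)}c-1\Big)dr>0 .$$

Differentiating (6) gives $u'(y)=-(1-\beta)c/N$ at this point. Consequently,

$$\frac{w^\beta}{c}G''(y)=-\frac ty+\frac{1-\beta}{w-(1-\beta)u/s},$$

where the last denominator is positive by (5). So $G''(y)<0$ if and only if $(1-\beta)D<w$. Since (6) reads $1-\beta=S/(w+S)$, this condition is

$$S(D-w)<w^2.\tag{7}$$

*Step 4: proof of (7).* By (3), $\varepsilon\le s$ on $[u,\infty)$, so $\psi(r)\le c(r/u)^s$ there.

Suppose that $t\ge1$. Then $D-w\le u(1+s)/s$. The inequality $(r/u)^s\le1+s(r-u)/u$ gives $S\le sw^2/(2u)$. Hence $S(D-w)\le(1+s)w^2/2<w^2$.

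Suppose that $t<1$, so that $D>w$. By (3), we also have $\psi(r)\le c(r/y)^{-t}$ for $r\le y$. For $\eta\ge0$, the set $\{r\in[u,y]:\psi(r)>ce^\eta\}$ therefore has length at most $\max(\ell(\eta),0)$, where

$$\ell(\eta)=ye^{-\eta/t}-ue^{\eta/s}=ye^{-\eta/t}\Big(1-\frac uye^{\eta(1/s+1/t)}\Big).$$

The function $\ell$ is log-concave where it is positive, and it is negative for large $\eta$. Also, $\ell(0)=w$ and $\ell'(0)=-D$. It follows that

$$S\le\int_0^\infty e^\eta\max(\ell(\eta),0)\,d\eta<\int_0^\infty we^{\eta-D\eta/w}\,d\eta=\frac{w^2}{D-w}.$$

This proves (7), so every critical point of $G$ is a nondegenerate local maximum. By (4), $G$ tends to zero at $0$ and at $\infty$. It therefore increases strictly up to a unique maximum and decreases strictly afterwards. We conclude by (1). □

For the Student density with $\nu$ degrees of freedom, $\varepsilon(r)=(\nu-r^2)/(\nu+r^2)$, so Proposition 1 applies directly. Our main result is that it applies to stable noise.

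**Proposition 2** *Let $d\ge1$ and $0<\alpha<2$, and let $W_n(k)$ have characteristic function $\exp(-|\xi|^\alpha)$ on $\mathbb R^d$. Then (A) and (B) hold, with*

$$\kappa=d+\alpha,\qquad\sigma^2=\frac{d\,\Gamma(d/\alpha)}{\Gamma((d+2)/\alpha)}.$$

*Consequently, all the conclusions of Proposition 1 hold for every $\beta\in(0,1]$ and every $\lambda>0$.*

A noise scale $\tau$ is handled by replacing $(y,w,\lambda)$ with $(y/\tau,w/\tau,\lambda\tau^\beta)$. The proof occupies the next section.

## 3 The score of a stable distribution

Put $a=\alpha/2$, $b=1-a$ and $\theta=\pi a$. We denote the Laplace transform by $\mathcal L$ and the fractional integral of order $\delta>0$ by

$$I^\delta j(x)=\frac1{\Gamma(\delta)}\int_0^x(x-v)^{\delta-1}j(v)\,dv,$$

with $I^0j=j$. Thus $\mathcal L[I^\delta j](z)=z^{-\delta}\mathcal L[j](z)$. We use three classical facts.

* **Rule of signs** (see [9]). Suppose that $j$ is not almost everywhere zero and that $\mathcal L[j]$ converges absolutely on $(0,\infty)$. Then the number of positive zeros of $\mathcal L[j]$, counted with multiplicity, is at most the number of sign changes of $j$.
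* **Chebyshev's inequality.** Reweighting a probability measure on the line by a nondecreasing factor does not increase the mean of a nonincreasing function.
* **Kanter's representation** [8]. Let $Z>0$ satisfy $\mathbb Ee^{-zZ}=e^{-z^a}$, so that $\mathbb EZ^{-as}=\Gamma(1+s)/\Gamma(1+as)$ for $\operatorname{Re}s>-1$. Then $Z$ has the law of $(A(\Phi)/E)^{b/a}$, where $E$ is standard exponential, $\Phi$ is independent of $E$ and uniform on $(0,\pi)$, and
$$A(\varphi)=\Big(\frac{\sin a\varphi}{\sin\varphi}\Big)^{a/b}\frac{\sin b\varphi}{\sin\varphi}.$$
The function $A$ has a positive derivative and maps $(0,\pi)$ onto $(x_0,\infty)$, where $x_0=ba^{a/b}$.

Let $\varphi(x)$ be the inverse of $A$. Define $h(x)=x\varphi'(x)$ for $x>x_0$, and $h(x)=0$ otherwise. This function is locally integrable, and it is smooth on $(x_0,\infty)$.

We first expand its fractional integrals. For $\delta=0$, representations and log-convexity properties of this kind appear in the studies of Kanter's variable by Demni [4] and by Jedidi and Simon [7].

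**Proposition 3** *For $\delta\ge0$ and $x>x_0$,*

$$I^\delta h(x)=b\pi\sum_{n\ge1}\frac{(-1)^{n-1}\,x^{\delta-bn}}{\Gamma(n)\Gamma(1-an)\Gamma(1+\delta-bn)}.\tag{8}$$

*When $bn>\delta$, the coefficient of $x^{\delta-bn}$ equals*

$$\frac b\pi\,\frac{\Gamma(an)\Gamma(bn-\delta)}{\Gamma(n)}\,\sin(n\theta)\sin(n\theta+\pi\delta).\tag{9}$$

*In particular, $h(x)=\sum_{n\ge1}c_nx^{-bn}$ with $c_n\ge0$ and $c_1>0$. On $(x_0,\infty)$, $h$ is therefore decreasing and $\log h$ is a convex function of $\log x$.*

*Proof.* Let $\operatorname{Re}s\ge0$. Kanter's representation gives

$$\int_0^\infty x^{-bs-1}h(x)\,dx=\pi\,\mathbb EA(\Phi)^{-bs}=\frac{\pi\Gamma(1+s)}{\Gamma(1+as)\Gamma(1+bs)}.$$

By Fubini's theorem and the beta integral,

$$m(s):=\int_0^\infty x^{-bs-1-\delta}I^\delta h(x)\,dx=\frac{\pi\Gamma(1+s)}{\Gamma(1+as)\Gamma(1+\delta+bs)}.$$

Since $I^\delta h$ is smooth on $(x_0,\infty)$, Mellin inversion applies there, as a principal value:

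$$x^{-\delta}I^\delta h(x)=\frac b{2\pi i}\int_{-i\infty}^{i\infty}m(s)x^{bs}\,ds.$$

Consider the left half-circles $|s|=n+1/2$, with $n$ a large integer. On them, $|\sin\pi s|$ is bounded below by a constant times $e^{\pi|\operatorname{Im}s|}$. The reflection and Stirling formulas then give

$$|m(s)x^{bs}|\le C\left|\frac{\Gamma(-as)\Gamma(-bs-\delta)}{\Gamma(-s)}\,x^{bs}\right|\le C'|s|^{-1/2-\delta}(x/x_0)^{b\operatorname{Re}s}.$$

By Jordan's lemma, we may close the contour to the left. The residues at the negative integers give (8), and the reflection formula gives (9). □

**Proposition 4** *For every $a\in(0,1)$ and $\delta>0$, the ratio $I^\delta h/h$ is nondecreasing on $(x_0,\infty)$.*

*Proof.* We distinguish three cases.

*Case 1: $a\le1/2$ and $\delta<b$.* For $0<z<1$, summation of geometric series gives

$$M(z):=\sum_{n\ge1}\sin^2(n\theta)z^n=\frac{z(1+z)\sin^2\theta}{(1-z)(1-2z\cos2\theta+z^2)},$$

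$$\sum_{n\ge1}\sin(n\theta)\cos(n\theta)z^n=\cot\theta\;\frac{1-z}{1+z}\,M(z).$$

For $bn>\delta$, Dirichlet's integral gives

$$\frac{\Gamma(an)\Gamma(bn-\delta)}{\Gamma(n)}=\frac1{\Gamma(\delta)}\iint_{\substack{v_1,v_2>0\\v_1+v_2<1}}v_1^{an-1}v_2^{bn-\delta-1}(1-v_1-v_2)^{\delta-1}dv_1dv_2=\int t^n\,\nu(dt).\tag{10}$$

Here $t=v_1^av_2^b$, and $\nu$ is a positive measure on $(0,x_0^b]$ which does not depend on $n$. Put $q=x^{-b}$, so that $qt<1$. From (9) and (10),

$$\frac{I^\delta h(x)}{h(x)}=x^\delta\cdot\frac{bP(q)}{\pi h(x)}\cdot\big[\cos\pi\delta+T(q)\sin\pi\delta\cot\theta\big],\tag{11}$$

where

$$P(q)=\int M(qt)\,\nu(dt),\qquad T(q)=\frac1{P(q)}\int\frac{1-qt}{1+qt}\,M(qt)\,\nu(dt).$$

The second factor in (11) is the mean of the decreasing sequence $\Gamma(bn-\delta)/\Gamma(bn)$ under weights proportional to $c_nq^n$. By Chebyshev's inequality, it is nonincreasing in $q$.

The series $M$ has nonnegative coefficients, so $\log M(z)$ is convex in $\log z$. Thus $M(q_2t)/M(q_1t)$ is nondecreasing in $t$ when $q_1<q_2$. Since $(1-qt)/(1+qt)$ decreases in both $q$ and $t$, Chebyshev's inequality shows that $T$ is nonincreasing in $q$.

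As $\sin\pi\delta\cot\theta\ge0$, all three factors in (11) are nondecreasing in $x$. The first two are positive, and so is the third because $I^\delta h>0$. Their product is therefore nondecreasing.

*Case 2: $a\le1/2$ and $\delta\ge b$.* Take first $\delta=b$. The term $n=1$ in (8) is constant. For $n\ge2$ we use (9), (10) and $\sin(n\theta+\pi b)=-\sin((n-1)\theta)$. The two series above give

$$\sum_{n\ge2}\sin(n\theta)\sin((n-1)\theta)z^n=\frac{2z\cos\theta}{1+z}M(z).$$

Hence

$$I^bh(x)=\frac{b\pi}{\Gamma(b)}-\frac{2b}\pi\cos\theta\int t\,\frac{M(qt)}{1+qt}\,\nu(dt).$$

The function

$$\frac{M(z)}{1+z}=\frac{\sin^2\theta}{(1-z)(z+z^{-1}-2\cos2\theta)}$$

increases on $(0,1)$. So $I^bh$ is nondecreasing on $(x_0,\infty)$. It is nonnegative and vanishes on $(0,x_0]$, so it is nondecreasing on $(0,\infty)$. The same then holds for $I^\delta h=I^{\delta-b}I^bh$ when $\delta>b$. Since $h$ decreases, the claim follows.

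*Case 3: $a>1/2$.* We extend $h$ to a positive harmonic function on $\Pi=\mathbb C\setminus(-\infty,x_0]$. To do so we invert $g(z)=z^a-z$, a familiar device in the theory of stable laws. See Biane's appendix to [3], and [6] for related continuations of stable densities.

Write $z=\varrho e^{i\varphi}$ with $0<\varphi<2\pi$, and $z^a=\varrho^ae^{ia\varphi}$. Then

$$\operatorname{Im}g'(z)=-a\varrho^{-b}\sin b\varphi<0.\tag{12}$$

If $\sin\varphi\neq0$, then $g(z)$ is real exactly when $\varrho^b=\sin a\varphi/\sin\varphi$. In that case

$$g(z)=\varrho^a\,\frac{\sin b\varphi}{\sin\varphi}.\tag{13}$$

Let $V$ be the open set of those $z$ for which $g(z)\in\Pi$ and either $\varphi<\pi/a$ or $\operatorname{Im}g(z)>0$.

We claim that $g:V\to\Pi$ is proper. Let $z_n\in V$, with $g(z_n)$ in a compact subset of $\Pi$. The moduli $\varrho_n$ are bounded, so we may assume that $(\varrho_n,\varphi_n)\to(\varrho,\varphi)$. There are three ways in which the limit could fail to belong to $V$, and each is impossible.

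* If $\varrho=0$ or $\varphi=0$, then $g(z_n)$ tends to a real number at most $\max_{v\ge0}(v^a-v)=x_0$, which is outside $\Pi$.
* If $\varrho>0$ and $\varphi=2\pi$, then $\operatorname{Im}g(z_n)\to\varrho^a\sin2\pi a<0$, while eventually $\varphi_n>\pi/a$. This contradicts $z_n\in V$.
* Otherwise, $\pi/a\le\varphi<2\pi$ and $\operatorname{Im}g\le0$ at the limit. Since $\operatorname{Im}g>0$ on the ray $\varphi=\pi/a$, we have $\varphi>\pi/a$. Thus $\operatorname{Im}g(z_n)>0$ eventually, and the limit of $g(z_n)$ is real. It is negative by (13), and hence outside $\Pi$.

By (12), $g:V\to\Pi$ is a proper local homeomorphism, and therefore a covering. Since $\Pi$ is simply connected, $g$ maps each component of $V$ conformally onto $\Pi$.

The curve $\varrho^b=\sin a\varphi/\sin\varphi$, $0<\varphi<\pi$, lies in $V$, and $g=A(\varphi)$ on it. Let $U$ be the inverse of $g$ on the component containing this curve. By (12), $\operatorname{Im}U'>0$ on $\Pi$. The equation $U^a-U=x$ gives $bU'=axU'/U-1$. Therefore

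$$\operatorname{Im}U'(x)=\frac ab\,x\varphi'(x)=\frac ab\,h(x),\qquad x>x_0.$$

The function $\zeta\mapsto\operatorname{Im}U'(x_0+\zeta^2)$ is positive and harmonic on $\operatorname{Re}\zeta>0$. Its Poisson representation yields

$$H(\tau):=h(x_0+e^\tau)=Ce^{\tau/2}+\int_{\mathbb R}\frac{e^{\tau/2}}{e^\tau+t^2}\,\omega(dt),$$

with $C\ge0$ and $\omega$ a positive measure. Each term is a nonnegative multiple of $e^{\pm\tau/2}$ or of a translate of $1/\cosh(\tau/2)$. Hence $|H'|\le H/2$ and $H''\le H/4$. As $H$ decreases, the function $B=H'/H$ satisfies

$$-\tfrac12\le B\le0,\qquad B'\le\tfrac14.$$

For $0<t<1$, we deduce that

$$1\le\frac{H(\tau+\log t)}{H(\tau)}\le t^{-1/2},\qquad B(\tau)-B(\tau+\log t)\le\min\Big(\frac12,\frac{|\log t|}4\Big).$$

Now

$$\frac{I^\delta h}{h}(x_0+e^\tau)=\frac{e^{\delta\tau}}{\Gamma(\delta)}\int_0^1\frac{H(\tau+\log t)}{H(\tau)}(1-t)^{\delta-1}dt.$$

The preceding bounds justify differentiation under the integral. The derivative in $\tau$, multiplied by $\Gamma(\delta)e^{-\delta\tau}$, is

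$$\begin{aligned}
&\int_0^1\big[\delta+B(\tau+\log t)-B(\tau)\big]\frac{H(\tau+\log t)}{H(\tau)}(1-t)^{\delta-1}dt\\
&\qquad\ge1-\int_0^1\min\Big(\frac12,\frac{|\log t|}4\Big)\frac{dt}{\sqrt t\,(1-t)}
=1-\int_0^\infty\frac{\min(1/2,v/4)}{2\sinh(v/2)}\,dv.
\end{aligned}$$

The part of the last integral over $(0,2)$ is at most $1/2$. The remaining part equals $\frac12\log\coth\frac12<0.39$. The derivative is thus positive. □

We now transfer this monotonicity to the score through two Laplace transforms. Kanter's representation was previously used to establish unimodality properties in [8, 16].

*Proof of Proposition 2.* The noise is a centred Gaussian vector with random covariance $2Z\,\mathrm{Id}$. By Kanter's representation, the density of $1/Z$ is proportional to $v^{a/b-1}\mathcal L[h](v^{a/b})$. Hence $f(r)$ is proportional to $\mathcal L[\mu](r^2/4)$, where

$$\mu(v)=v^{c-1}\mathcal L[h](v^{a/b}),\qquad c=\frac d2+\frac ab .$$

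It follows that

$$\psi(r)=\frac r2\,\frac{\mathcal L[v\mu](r^2/4)}{\mathcal L[\mu](r^2/4)}.\tag{14}$$

Since $h$ vanishes below $x_0$, the function $\mu$ decays faster than any power at infinity. So $\rho$ is smooth on $[0,\infty)$. Since $h(x)\sim c_1x^{-b}$ at infinity, $\mu(v)$ is asymptotic to a positive multiple of $v^{(d+\alpha)/2-1}$ at $0$. The Abelian theorem for Laplace transforms and (14) then give $r\psi(r)\to d+\alpha$. Fourier inversion gives

$$\psi'(0)=\frac{\int\xi_1^2e^{-|\xi|^\alpha}d\xi}{\int e^{-|\xi|^\alpha}d\xi}=\frac{\Gamma((d+2)/\alpha)}{d\,\Gamma(d/\alpha)}.$$

This proves (A).

To prove (B), fix $s\in(-1,1)$. Set $\gamma=(1-s)/2\in(0,1)$ and $\delta=(1-\gamma)b/a>0$. By (14),

$$r^{-s}\psi(r)=2^{-s}\,\frac{\mathcal L[v\mu](r^2/4)}{\mathcal L[I^\gamma\mu](r^2/4)}.\tag{15}$$

Write $z=v^{a/b}$, so that $v^{\gamma-1}=z^{-\delta}$ and $v\mu(v)=v^c\mathcal L[h](z)$. By Tonelli's theorem,

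$$I^\gamma\mu(v)=\frac{v^c}{\Gamma(\gamma)}\int_0^1t^{c-1}(1-t)^{\gamma-1}z^{-\delta}\mathcal L[h](zt^{a/b})\,dt=v^c\mathcal L[J](z),$$

where

$$J(x)=\frac1{\Gamma(\gamma)}\int_0^1t^{c-1+(\delta-1)a/b}(1-t)^{\gamma-1}\,(I^\delta h)(xt^{-a/b})\,dt>0 .$$

For $\eta>1$ and $x>x_0$, we have

$$\frac{(I^\delta h)(\eta x)}{h(x)}=\frac{(I^\delta h)(\eta x)}{h(\eta x)}\cdot\frac{h(\eta x)}{h(x)}.$$

The first factor is nondecreasing in $x$ by Proposition 4. The second is nondecreasing by the convexity statement in Proposition 3. Thus $J/h$ is nondecreasing on $(x_0,\infty)$.

Let $C>0$. The function $J-Ch$ is positive on $(0,x_0)$. On $(x_0,\infty)$ it changes sign at most once, from negative to positive. It therefore has at most two sign changes in all. By the rule of signs,

$$I^\gamma\mu(v)-Cv\mu(v)=v^c\mathcal L[J-Ch](v^{a/b})$$

has at most two positive zeros. A second application shows that $\mathcal L[I^\gamma\mu-Cv\mu]$ has at most two positive zeros, counted with multiplicity. By (15), *the function $r^{-s}\psi(r)$ takes each value at most twice on $(0,\infty)$, counted with multiplicity.*

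Finally, the logarithmic derivative of $\psi(r)/r$ is negative, by (14) and the strict Cauchy–Schwarz inequality. So $\varepsilon<1$. Suppose that $\varepsilon(r_1)>-1$, and choose $s=\varepsilon(r_1)$. Then $r_1$ is a critical point of $r^{-s}\psi(r)$. The function $r^{-s}\psi(r)-r_1^{-s}\psi(r_1)$ must therefore have a zero of order exactly two at $r_1$, and no other zero. It is negative near $0$, so $r_1$ is a nondegenerate maximum. The logarithmic derivative of $r^{-s}\psi(r)$ is $(\varepsilon(r)-s)/r$, and we conclude that $\varepsilon'(r_1)<0$. □

## 4 Influence of the parameters

By (1), the interval $(\chi_1,\chi_2)$ widens as $\lambda$ decreases, that is, as the prior becomes more dispersed. Both thresholds have explicit equivalents in this limit.

**Proposition 5** *For the stable noise of Proposition 2 and fixed $\beta\in(0,1]$, as $\lambda\to0$,*

$$\chi_1\sim\frac{2-\beta}{2(1-\beta)}\big(2\lambda\sigma^2(1-\beta)\big)^{1/(2-\beta)},\qquad\chi_2\sim\left(\frac{(d+\alpha)\log(1/\lambda)}{\beta\lambda}\right)^{1/\beta}.$$

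*For $\beta=1$, the first expression is to be read as $\lambda\sigma^2$.*

*Proof.* Since $G>0$, every fixed $y>0$ belongs to $(\chi_1,\chi_2)$ for small $\lambda$. So $\chi_1\to0$ and $\chi_2\to\infty$, and we may insert (4) into $G(\chi_i)=\lambda$.

For the lower threshold, $C_1=1$, and for $\beta<1$ the supremum defining $C_\beta$ is attained at $t=2(1-\beta)/(2-\beta)$. For the upper threshold, $\lambda\chi_2^\beta\sim(d+\alpha)\log\chi_2$ implies $\log\chi_2\sim\beta^{-1}\log(1/\lambda)$. □

The lower threshold is thus asymptotic to the Gaussian threshold of [11, Proposition 1], with the noise variance, which is infinite here, replaced by $\sigma^2=1/\psi'(0)$.

## 5 An example

Take $d=1$ and standard Cauchy noise, so that $\rho(r)=\log(1+r^2)$. For $\beta<1$, the maximum of $G$ satisfies $\psi(u)=\psi(y)$, which means $y=e^t$ and $u=e^{-t}$ for some $t>0$. Equation (6) gives

$$\frac{\tanh t}{t}=\beta,\qquad\lambda_*=\frac{2t}{(2\sinh t)^\beta}.$$

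For instance, $\lambda_*\approx1.49$ when $\beta=1/2$. As $\beta\to1$, we have $\lambda_*\to1$, which is the condition found in [11] for the Laplace prior.

Heavy tails alone do not force the rule to have only two thresholds, even very close to this example.

**Proposition 6** *Let $d=1$, $\beta\in(0,1]$ and $n\ge2$. There are Gaussian scale mixtures satisfying (A), arbitrarily close in $L^1$ to the Cauchy density, for which $\{y>0:\widehat w(y)\ne0\}$ has at least $n$ connected components for some $\lambda>0$.*

*Proof.* For $R>1$, let $r_j=R^{-2j}$ and

$$\rho(r)=\sum_{j=0}^{n-1}r_j^\beta\log(1+r^2/r_j^2).$$

Assumption (A) holds. The function $e^{-\rho}$ is a product of completely monotone functions of $r^2$, so its normalization is a Gaussian scale mixture. As $R\to\infty$, the terms with $j\ge1$ tend pointwise to zero. Dominated convergence then gives convergence in $L^1$ to the Cauchy density.

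Let $G_0$ be the function (1) for Cauchy noise. Each term of $\rho$ is increasing, so scaling gives

$$\max_jG_0(y/r_j)\le G(y)\le\sum_jG_0(y/r_j).$$

Take $\lambda=G_0(1)/2$. Then $G(r_j)>\lambda$ for every $j$. At the intermediate points $r_j/R$,

$$G(r_j/R)\le n\sup\{G_0(t):0<t\le1/R\ \text{ or }\ t\ge R\}.$$

By (4), the right side is smaller than $\lambda$ for large $R$. The points $r_0,\ldots,r_{n-1}$ then lie in different components. □

## 6 Conclusion

For every symmetric non-Gaussian stable noise and every exponential power prior with $\beta\le1$, the coefficientwise MAP estimate is either identically zero or an exact double thresholding rule. The same holds for blocks in isotropic stable noise, and for any noise satisfying (A) and (B). Proposition 6 shows that (B) cannot simply be omitted. Skewed stable laws, and joint estimation under dependence between coefficients, are not covered by these results.
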